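# The Dark-Crowd Algorithm and the Limits of Sparse Recovery under Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how accurately the direction of an $S$-sparse vector in $\mathbb R^N$ can be recovered from $M$ linear measurements, each corrupted in proportion to its own value. Let $\Delta=S\log(eN/S)/M$ be below an absolute constant and let $\sigma\le1$ be the relative noise level. For Gaussian matrices, a new "dark-crowd" algorithm attains error $O(\sigma\Delta)$ under independent, centered noise. Under Gaussian noise, with $S\ge3$ and $N/S$ large, no decoder does better. In that setting every rotation-invariant decoder, including basis pursuit denoising and the usual greedy solvers, has worst-case error $\Omega(\sigma\sqrt\Delta)$. We also find the optimal rate with an additive noise floor. For adversarial positive gains of known range and Gaussian matrices with $M\le N$, one linear program attains the optimal rate for all sparse signals at once. As a special case, the one-bit program of Plan and Vershynin has error $O(\Delta)$ on sparse signals. Finally, for purely multiplicative Gaussian noise and $S\ge2$, the optimal error over all nonadaptive, possibly random, matrices has order $\sigma S/M$, with no dependence on $N$.**

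***Index Terms*—Basis pursuit denoising, compressed sensing, minimax estimation, multiplicative noise, one-bit measurements.**

## I. Introduction

### A. Sparse Recovery under Multiplicative Noise

Gill, Wang and Molnar [1] developed the in-crowd algorithm to solve basis pursuit denoising (BPDN) [2],

$$\min_z\ \tfrac12\|y-Az\|_2^2+\lambda\|z\|_1 .\tag{1}$$

Their sensor model and their benchmarks both generate data as

$$y=(Ax)*(1+\eta),\tag{2}$$

where $*$ is the entrywise product. They compare solvers by speed and by the correlation between the reconstruction and $x$, and they observe that dim sources are often lost. This raises a basic question. How accurate can a reconstruction from (2) be, and does BPDN come close?

We answer this question up to absolute constants for Gaussian matrices, and also for the best possible nonadaptive matrix. We measure accuracy by

$$\operatorname{err}(\hat x,x)=\left\|\frac{\hat x}{\|\hat x\|_2}-\frac{x}{\|x\|_2}\right\|_2,$$

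which, like a correlation, ignores overall brightness. Put

$$\ell=\log(eN/S),\qquad \Delta=S\ell/M .$$

Under additive noise of level $\sigma$, the best error has order $\sigma\sqrt\Delta$ [3], [4]. Table I shows that multiplicative noise permits much more, and that BPDN cannot take advantage of it.

**TABLE I. Orders of the worst-case error**

| Matrix | Noise | Decoder | Error | Theorems |
|---|---|---|---|---|
| Gaussian | Gaussian, (2) | rotation invariant, e.g. BPDN | at least $\sigma\sqrt\Delta$ | 5.1 |
| Gaussian | Gaussian, (2) | best | $\sigma\Delta$ | 4.1, 4.2 |
| Gaussian | Gaussian, (2) plus floor $\nu$ | best | $\sigma\Delta+\sqrt{\sigma\nu\Delta}+\nu\sqrt\Delta$ | 4.1, 4.2 |
| Gaussian, $M\le N$ | adversarial gains of ratio $\le\kappa$ | best (a linear program) | $(1-\kappa^{-2})\Delta$ | 6.1, 6.3 |
| best nonadaptive | Gaussian, (2) | best | $\sigma S/M$ | 7.2 |

The table assumes $M\ge CS\ell$, $S\ge3$, $N\ge CS$ and $\sigma,\nu\le1$. The fourth row holds for all sparse signals simultaneously. The other rows concern an arbitrary fixed signal and hold with constant probability.

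**Notation**

The rows of $A$ are $a_1,\dots,a_M$. A *Gaussian matrix* has independent $N(0,1)$ entries. Its overall scale is immaterial in (2). The letters $c,C$ denote positive absolute constants that may change from line to line, and $\|\cdot\|$ is the Euclidean norm. We set $\operatorname{err}(0,x)=2$. The map $H_S$ keeps the $S$ entries of largest magnitude. We use the norms

$$\|h\|_\diamond=\|h\|+\|h\|_1/\sqrt S,\qquad \|v\|_*=\max_{|T|\le2S}\|v_T\|,$$

and the elementary inequalities

$$\operatorname{err}(z,x)\le\frac{2\|z-x\|}{\|x\|},\qquad \|H_S(v)-x\|\le2\|v-x\|_*\quad(x\ \ S\text{-sparse}).\tag{3}$$

Our random noise model includes an additive floor:

$$y_i=\langle a_i,x\rangle(1+\eta_i)+\zeta_i .\tag{4}$$

The pairs $(\eta_i,\zeta_i)$ are independent of one another and of $A$. They have mean zero, with $E\eta_i^2\le\sigma^2$, $E\zeta_i^2\le\nu^2\|x\|^2$ and $\sigma,\nu\in[0,1]$. *Gaussian noise* means that all these variables are independent normals with exactly these variances.

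### B. Organization of the Manuscript

Section II explains where the improvement comes from, and Section III reviews earlier work. Section IV presents the dark-crowd algorithm, its guarantee and a matching lower bound. Section V proves the barrier for BPDN and its relatives. Adversarial gains are treated in Section VI, designed matrices in Section VII and computational cost in Section VIII. Appendices A–C contain the supporting estimates.

## II. Motivation and Background

### A. Sources of Multiplicative Noise

Model (2) describes errors that scale with the reading, such as gain mismatch between pixels, imperfect calibration and floating-point rounding. The random-matrix benchmarks of [1] are of this kind. At the extreme where the gains are arbitrary positive numbers, only the signs of $Ax$ survive, and (2) becomes one-bit compressed sensing.

### B. Dark Measurements

Call a measurement *dark* if $|\langle a_i,x\rangle|\le\tau\|x\|$. For a Gaussian matrix, about $M\tau$ measurements are dark. Their noise has size at most $\sigma\tau\|x\|$, yet their rows are as informative as any others in the directions orthogonal to $x$.

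Sparse recovery needs about $S\ell$ rows. This suggests taking $\tau\approx\Delta$ and expecting error $\sigma\Delta$. The difficulties are to find the dark rows without knowing $x$, to keep the error sparse, and to avoid losing logarithms along the way.

The improvement depends on responses that cross zero. The angle sensitive pixels of [1], with modulation depth below one and positive sources, do not have such responses. Our upper bounds are not claims about that coherent matrix.

## III. Earlier Approaches to Multiplicative Noise

Herman and Strohmer [5] treat perturbations of $A$ and obtain errors proportional to the relative perturbation. Li and Zhang [6] observe that recovery from very heavy-tailed projections is insensitive to multiplicative measurement noise. Zhou, Jalali and Maleki [7] study speckle, which multiplies the signal before it is measured.

The closest statistical result is due to Baby, Das, Nagaraj and Netrapalli [8]. For dense heteroscedastic regression in dimension $d$, with Gaussian design and Gaussian noise, they obtain error $\sigma(d/M+M^{-1/2})$ up to logarithmic factors. Their model includes (2), so the possibility of a fast rate is their discovery. Our results cover sparse signals, lose no logarithmic factor, and need only two noise moments. Even for $S=N$, Theorem 4.1 removes the logarithms in the case of model (2).

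For one-bit measurements, Jacques et al. [9] showed that a sign-consistent sparse vector has error of order $S/M$ up to logarithms. Nonconvex iterations attain this rate efficiently [10], [11]. These sign-based guarantees do not improve as $\sigma\to0$. Plan and Vershynin [12] introduced a linear program and proved error $(S/M)^{1/5}$, up to logarithms, for signals with $\|x\|_1\le\sqrt S\|x\|$. We are not aware of an earlier proof that their program attains the rate $\Delta$ on sparse signals.

Several tools are borrowed. Restricting attention to a shrinking band around the current hyperplane comes from margin-based active learning [13], [14]. Our update is a hard-thresholding step [15]. Finding a superset of the support before estimating amplitudes was proposed for one-bit sensing in [16], and our procedure for doing so uses the unique-neighbor argument of expander codes [17].

## IV. Dark-Crowd Estimation

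The in-crowd algorithm concentrates its effort on a few columns. The following algorithm concentrates on a few rows, namely those that the current estimate predicts to be dark.

### A. The Dark-Crowd Algorithm

The inputs are $A$, $y$, $S$ and the ratio $\nu/\sigma$. When $\nu=0$, the noise level is not needed. Let $C_1$ be a sufficiently large absolute constant. Every block of rows below is disjoint from the earlier blocks.

Step 1) On a block of $m=\lfloor M/4\rfloor$ rows, compute a minimizer $x_0$ of
$$\frac1m\sum_i|y_i-\langle a_i,z\rangle|+\frac{\|z\|_1}{10\sqrt S}.$$

Step 2) On another $m$ rows, compute
$$x_1=H_S\Big(x_0+\frac1m\sum_i(y_i-\langle a_i,x_0\rangle)a_i\Big).$$

Step 3) Put $\tau=\max(C_1\Delta,\nu/\sigma)$. If $\sigma=0$, $\tau>1/2$ or $x_1=0$, return $x_1$. Otherwise set $\beta=\|x_1\|$, $u=x_1/\beta$ and $j=J=\lfloor\log_2(1/\tau)\rfloor$.

Step 4) Put $\tau_j=2^j\tau$. In a block of $m_j=\lfloor M2^{-j}/4\rfloor$ rows, find the dark crowd $D=\{i:|\langle a_i,u\rangle|\le\tau_j\}$.

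Step 5) With $\pi_j=P(|N(0,1)|\le\tau_j)$, form
$$v=\beta u+\frac1{m_j\pi_j}\sum_{i\in D}(y_i-\beta\langle a_i,u\rangle)a_i .$$
Replace $u$ by $H_S(v)/\|H_S(v)\|$, keeping $u$ if $v=0$.

Step 6) If $j=0$, return $u$. Otherwise decrease $j$ by one and go to Step 4).

The block sizes grow geometrically, so at most $M$ rows are used in total. This schedule is what prevents the loss of a logarithm.

### B. Accuracy of the Algorithm

Write
$$R=\sigma\Delta+\sqrt{\sigma\nu\Delta}+\nu\sqrt\Delta .$$

**Theorem 4.1:** Let $A$ be Gaussian, let $1\le S\le N$ and $M\ge CS\ell$, and let the noise satisfy (4). For every fixed nonzero $S$-sparse $x$, the dark-crowd algorithm has error at most $CR$ with probability at least $0.9$.

*Proof:* The algorithm is scale equivariant, so assume $\|x\|=1$. We fix $C_1$ first and then require $\Delta$ to be small in terms of it. Appendix B proves two facts, with constants independent of $C_1$.

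- Item 1) With probability at least $0.98$, $\|x_1-x\|\le C(\sigma+\nu)\sqrt\Delta$.
- Item 2) Suppose Step 4) is reached and the bound in Item 1) holds. Let $\rho_j$ and $\rho_{j-1}$ be the values of $\|u-x\|$ before and after stage $j$. Put $B_j=4^j\sigma^2\tau\Delta$. If $\rho_j\le1/100$, then
$$E[\rho_{j-1}^2\mid\text{past}]\le\rho_j^2/16+CB_j .$$

Condition on the event in Item 1). On it, $x_1\neq 0$. If the algorithm stops at Step 3), then $\nu\ge\sigma/2$, because $C_1\Delta\le1/2$. The theorem then follows from (3).

Otherwise $\nu\le\sigma/2$, and $\rho_J^2\le C\sigma^2\Delta\le CB_J$. Let $\mathcal E_j$ be the event that $\rho_i\le1/100$ for all $i>j$. Since $B_{j-1}=B_j/4$, Item 2) and downward induction give
$$E[\rho_j^2\,1_{\mathcal E_j}]\le CB_j\qquad(j=J,\dots,0,-1).$$
By Markov's inequality, the probability that some $\rho_j$ with $j\ge0$ exceeds $1/100$ is at most
$$C\sum_{j=0}^JB_j\le C\sigma^2\Delta/\tau\le C/C_1\le0.04 .$$
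Finally, $B_{-1}\le C_1\sigma^2\Delta^2+\sigma\nu\Delta\le C_1R^2$. A last application of Markov's inequality, with failure probability $0.04$, completes the proof. ∎

### C. Lower Error Bound

**Theorem 4.2:** Let $A$ and the noise be Gaussian. Assume $S\ge3$, $N\ge CS$ and $M\ge CS\ell$. For every decoder there is a unit $S$-sparse $x$ on which its error is at least $cR$ with probability at least $1/2$.

*Proof:* Assume $R>0$. Take the packing $\mathcal W$ of Lemma C.1 and the signals
$$x_w=\sqrt{1-\rho^2}\,e_1+\rho w,\qquad w\in\mathcal W.\tag{5}$$
Each consists of one bright source and several dim ones. They are unit vectors at mutual distance at least $\rho$.

Draw $w$ uniformly. Lemma C.2, applied to each row, bounds the mutual information:
$$I(w;y\mid A)\le2M\min\{\rho/\sigma,\ \rho^2/(\sigma\nu),\ \rho^2/\nu^2\}.\tag{6}$$
Set $\rho=c_0R$ with $c_0\le1/3$. One of the three terms of $R$ is at least $R/3$, so (6) is at most $6c_0S\ell$. By Fano's inequality (16), the probability of an error below $\rho/2$ is at most $96c_0+12/(S\ell)$. This is at most $1/2$ when $c_0$ is small and $N/S$ is large. ∎

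## V. Least-Squares Solvers and BPDN

Call a decoder *rotation invariant* if its output has the same law on $(QA,Qy)$ as on $(A,y)$ for every orthogonal matrix $Q$. This includes every method that uses the data only through $A^TA$, $A^Ty$ and $\|y\|$.

Examples are BPDN, orthogonal matching pursuit, least angle regression, CoSaMP, subspace pursuit and exhaustive best-subset least squares. Their parameters and tie-breaking may depend on these three quantities in any way. The next theorem therefore covers all the reconstruction methods compared in [1].

**Theorem 5.1:** Under the assumptions of Theorem 4.2, with $\nu=0$, every rotation-invariant decoder has error at least $c\sigma\sqrt\Delta$, with probability at least $1/2$, on some unit $S$-sparse signal.

*Proof:* Assume $\sigma>0$ and use the signals (5) with $\rho=c_0\sigma\sqrt\Delta$. Write
$$A=gx_w^T+B,\qquad g=Ax_w,\qquad y=g+\sigma e .$$
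Under (2), $e=g*\xi$ for a standard Gaussian vector $\xi$ independent of $A$. We compare this with the additive model $e=\xi$.

In both models, $B$ is independent of $(g,e)$, and $QB$ has the same law as $B$. Consider the conditional probability, given $(g,e)$, that the decoder has error below $\rho/2$. By invariance it is unchanged when $(g,e)$ is replaced by $(Qg,Qe)$. Its average over $w$ is therefore a function $\psi(\Gamma)\in[0,1]$ of
$$\Gamma=(\|g\|^2,\langle g,e\rangle,\|e\|^2).$$
The function $\psi$ is the same in the two models, and the law of $\Gamma$ does not depend on $w$ or $\sigma$.

The vector $\Gamma$ is a sum of $M$ independent copies of $(g_1^2,g_1^2\xi_1,g_1^2\xi_1^2)$ in the multiplicative model. In the additive model the summand is $(g_1^2,g_1\xi_1,\xi_1^2)$. Both summands have mean $(1,0,1)$ and nonsingular covariance. In both cases the sum of two copies has a density, since it is the Gram matrix of a $2\times2$ matrix with a density.

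We use Prokhorov's central limit theorem in its multivariate form [18]. It states that normalized sums of i.i.d. vectors with finite nonsingular covariance converge in total variation to the Gaussian limit, provided some finite sum has a density. Thus $(\Gamma-M(1,0,1))/\sqrt M$ converges in total variation to nondegenerate Gaussian laws $P$ and $P'$ in the multiplicative and additive models, respectively.

Since $P\ll P'$, there is an absolute $b\in(0,1/4)$ such that, for every $[0,1]$-valued function $f$,
$$E_{P'}f\le2b\quad\Longrightarrow\quad E_Pf\le1/4 .$$
For $M$ above an absolute constant, both total variation distances are at most $b$. Hence a success probability of at most $b$ in the additive model implies one of at most $1/2$ in the multiplicative model.

In the additive model, (6) with $(\sigma,\nu)$ replaced by $(0,\sigma)$ bounds the information by $2c_0^2S\ell$. By (16), the success probability is at most $32c_0^2+12/(S\ell)$. This is at most $b$ when $c_0$ is small and $N/S$ is large. ∎

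Thus, in the worst case, BPDN needs order $S\ell\,(\sigma/\epsilon)^2$ measurements to reach an error $\epsilon\ll\sigma$. The dark-crowd algorithm needs order $S\ell\,(\sigma/\epsilon)$.

## VI. Adversarial Gains

### A. A Linear Program

Now let $y_i=\gamma_i\langle a_i,x\rangle$, where the gains are positive and
$$\max_i\gamma_i/\min_i\gamma_i\le\kappa\in[1,\infty].$$
The signal and the gains may both be chosen after $A$ is seen. Consider the program

$$\begin{aligned}\min_{z,\ s\ge0}\ \|z\|_1\quad\text{subject to}\quad&s|y_i|\le\operatorname{sgn}(y_i)\langle a_i,z\rangle\le\kappa s|y_i|\quad\text{for all }i,\\&\sum_i\operatorname{sgn}(y_i)\langle a_i,z\rangle=M .\end{aligned}\tag{7}$$

For $\kappa=\infty$ the upper constraints are omitted, and (7) is the one-bit program of [12]. It does not use $S$. If it is infeasible, return zero. Put
$$\delta=1-\kappa^{-2},\qquad \theta(x)=\frac{\|x-H_S(x)\|_1}{\sqrt S\,\|x\|}.$$

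**Theorem 6.1:** Let $A$ be Gaussian with $CS\ell\le M\le N$. With probability at least $1-e^{-S\ell}$, the following holds simultaneously for all nonzero $x\in\mathbb R^N$, all $\kappa$ and all admissible gains. Every solution $\hat x$ of (7) satisfies
$$\operatorname{err}(\hat x,x)\le C\big(\delta\Delta+\theta(x)\big).$$

The proof rests on finding one dark row that detects any given error. Let $\mathcal N$ be a set of unit $2S$-sparse vectors containing a $\Delta$-net of the unit sphere of each $2S$-dimensional coordinate subspace. Since $1/\Delta\le N/S$, the volume bound allows
$$|\mathcal N|\le(eN/2S)^{2S}(3/\Delta)^{2S}\le e^{5S\ell}.$$

**Lemma 6.2:** There is an absolute $C_2\ge200$ for which the following hold with probability at least $1-e^{-S\ell}$. First, (13) holds for $A$. Second, let $u\in\mathcal N$ and $\tau=2^jC_2\Delta\le1/500$, with $j\ge0$ an integer. For all $p,w\perp u$ with $0<\|w\|_\diamond\le30\|w\|$, some row satisfies
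$$\tau\le\langle a_i,u\rangle\le2\tau,\qquad|\langle a_i,p\rangle|\le5\|p\|_\diamond,\qquad\langle a_i,w\rangle\le-\|w\|/10 .\tag{8}$$

*Proof:* Fix $u$ and $\tau$, and let $D$ be the set of rows satisfying the first condition. By Chernoff's bound, $|D|\ge M\tau/6$ except with probability $e^{-cM\tau}$. Given $Au$, these rows act on $u^\perp$ as independent standard Gaussian vectors.

Apply Lemma A.1 to them with $\phi(t)=|t|$ and with $\phi(t)=\min(\max(-t,0),1)$. The second function has standard Gaussian mean greater than $0.315$. Except with probability $2e^{-cM\tau}$, for all admissible $p$ and $w$,
$$\frac1{|D|}\sum_{i\in D}|\langle a_i,p\rangle|\le\|p\|_\diamond,\qquad\frac1{|D|}\sum_{i\in D}\phi\Big(\frac{\langle a_i,w\rangle}{\|w\|}\Big)\ge0.3 ,$$
where $\phi$ is the second function. At most $1/5$ of $D$ then violates the second condition of (8), and at least $2/9$ satisfies the third. So some row satisfies all three.

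Since $M\tau=2^jC_2S\ell$, a union bound over $u$ and $j$ costs at most $e^{-S\ell}/2$ when $C_2$ is large. Lemma A.1 gives (13) at the same cost. ∎

*Proof of Theorem 6.1:* Work on the event of Lemma 6.2. Assume $\|x\|=1$ and write $\theta=\theta(x)$. Choose an integer $j\ge0$ such that $\tau=2^jC_2\Delta$ satisfies
$$C_2(\Delta+\theta)\le\tau\le2C_2(\Delta+\theta).$$
If $\tau>1/500$, then $\theta\ge c$ because $\Delta$ is small, and the claim is trivial. So assume $\tau\le1/500$. Then $\|x\|_\diamond\le2+\theta\le3$, and (13) gives $\|Ax\|_1\ge0.767M$.

*Approximating the signal.* The vector $x-H_{2S}(x)$ has Euclidean norm at most $\theta$ and $\diamond$-norm at most $2\theta$. Normalizing $H_{2S}(x)$ and passing to the net gives $u\in\mathcal N$ with $\|x-u\|_\diamond\le5(\theta+\Delta)$.

Write $x=\alpha u+p$ with $p\perp u$. We have $1-\alpha\le\|x-u\|$ and $\|u\|_\diamond\le1+\sqrt2$. Hence
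$$\tfrac12\le\alpha\le1,\qquad 5\|p\|_\diamond\le90(\theta+\Delta)<\tau/2 .\tag{9}$$

*Consequences of feasibility.* Rescale (7) so that the right side of its equality constraint is $\|Ax\|_1$. Then $x$ is feasible, with $s=1/\max_i\gamma_i$. Let $\hat x=x+h$ be a solution.

For $y_i\ne0$, put $r_i=\langle a_i,\hat x\rangle/\langle a_i,x\rangle$. The equality constraint says that a weighted mean of the $r_i$ equals one. For finite $\kappa$, the inequalities give $s\gamma_i\le r_i\le\kappa s\gamma_i$, so $\min r_i\ge\kappa^{-2}\max r_i$. For $\kappa=\infty$ they give $r_i\ge0$. In both cases,
$$r_i\ge1-\delta .\tag{10}$$

*The error is nearly sparse and is not radial.* If $\|h\|\le\theta$, we are done by (3). So assume $\|h\|>\theta$. Splitting $\|x+h\|_1\le\|x\|_1$ over the support of $H_S(x)$ and its complement gives $\|h\|_1\le2\sqrt S(\|h\|+\theta)$. Thus $\|h\|_\diamond\le5\|h\|$.

Write $h=tx+w$ with $w\perp u$. Then $|t|=|\langle h,u\rangle|/\alpha\le2\|h\|$, and so $\|w\|_\diamond\le11\|h\|$. The equality constraint gives $|t|\,\|Ax\|_1\le\|Aw\|_1$. By (13),
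$$0.767|t|\le0.798\|w\|+0.11\|h\| .$$
Together with $\|h\|\le|t|+\|w\|$, this yields
$$\|h\|\le2.5\|w\|,\qquad|t|\le5\|w\|,\qquad\|w\|_\diamond\le30\|w\| .$$

*A dark row bounds the error.* Take the row supplied by (8). By (9), $0<\langle a_i,x\rangle\le2.5\tau$. Therefore
$$1-\delta\le r_i=1+t+\frac{\langle a_i,w\rangle}{\langle a_i,x\rangle}\le1+5\|w\|-\frac{\|w\|}{25\tau}.$$
Since $\tau\le1/500$, we obtain $\|w\|\le34\delta\tau$. By (3), $\operatorname{err}(\hat x,x)\le170\,\delta\tau\le C\delta(\Delta+\theta)$. ∎

*Remark:* For $\kappa=\infty$, the program of [12] therefore has error $O(\Delta)$ on all $S$-sparse signals. The theorem also improves the exponent on the class considered in [12], namely $\|x\|_1\le\sqrt{s_0}\|x\|$. Put $\epsilon=(s_0\log(eN/s_0)/M)^{1/3}$, and suppose that $\epsilon\le c$ and $M\le N$. Taking $S=\lceil s_0/\epsilon^2\rceil$ gives $\Delta\le2\epsilon$ and $\theta(x)\le\epsilon$. The error is then $O(\epsilon)$, so the exponent $1/5$ becomes $1/3$.

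### B. Optimality of the Program

**Theorem 6.3:** Let $A$ be Gaussian, with $S\ge3$, $N\ge CS$ and $M\ge CS\ell$, and fix $\kappa$. With probability at least $1/2$, two $S$-sparse signals with $\operatorname{err}(x,x')\ge c\delta\Delta$ produce the same $y$ under admissible gains.

*Proof:* Assume $\delta>0$. Put $\rho=c_0\delta\Delta$ and $g=Ae_1$. For $w$ in the packing $\mathcal W$ of Lemma C.1, let $q(w)\in\mathbb Z^M$ have entries
$$q_i(w)=\operatorname{round}\left(\frac{4\rho\langle a_i,w\rangle}{\delta|g_i|}\right).$$
Given $g$, its law $P_g$ is a product law that does not depend on $w$.

For standard normal $G$, let $\mathsf h(t)$ be the entropy of $\operatorname{round}(G/t)$. It is $O(1+\log(1/t))$ for $t\le1$ and decays exponentially as $t\to\infty$. Hence it is integrable on $(0,\infty)$. Since $g_i$ has bounded density,
$$L:=E[-\log P_g(q(w))]=M\,E\,\mathsf h\Big(\frac{\delta|g_1|}{4\rho}\Big)\le CM\rho/\delta=Cc_0S\ell .$$

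By two applications of Markov's inequality, with probability at least $1/2$, at least half of the $w\in\mathcal W$ satisfy $P_g(q(w))\ge e^{-4L}$. At most $e^{4L}$ patterns have such a probability. For small $c_0$ and large $N/S$, this is fewer than $|\mathcal W|/2$. Thus $q(w)=q(w')$ for some $w\ne w'$.

Take $x=e_1$ and $x'=e_1+\rho(w-w')$. Both are $S$-sparse, and $\operatorname{err}(x,x')\ge c\rho$. Every ratio $\langle a_i,x'\rangle/\langle a_i,x\rangle$ lies in $[1-\delta/4,1+\delta/4]$. Finally,
$$\frac{1+\delta/4}{1-\delta/4}\le(1-\delta)^{-1/2}=\kappa ,$$
so $y=Ax'$ is an admissible observation of both signals. ∎

## VII. Designed Matrices

Under additive noise, no matrix of a given Frobenius norm can remove the factor $\ell$ from the squared error [4]. Under (2), a zero measurement is observed exactly, and this changes the answer.

**Lemma 7.1:** There is a $0/1$ matrix $A_0$ with at most $CS\ell$ rows and the following property. For every real $S$-sparse $x$, the zero pattern of $A_0x$ determines, in polynomial time, a set of at most $8S$ columns containing the support of $x$.

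*Proof:* If $N\le8S$, take all columns. Otherwise use a lossless expander [19, Ch. 13]. This is a matrix with $CS\ell$ rows and $d$ ones per column, in which every set of $t\le4S+1$ columns meets at least $3dt/4$ rows.

Mark the nonzero rows of $A_0x$. There are at most $Sd$ of them. While some unselected column has at least $d/2$ marked rows, select it and mark all its rows.

After $t$ selections, at most $Sd+td/2$ rows are marked. At $t=4S+1$, expansion would force $3t/4\le S+t/2$, which is false. So at most $4S$ columns are selected.

Suppose the set $T$ of unselected support columns is nonempty at termination. By expansion, at least $d|T|/2$ rows meet $T$ exactly once. Some column of $T$ therefore has at least $d/2$ such rows. Each of them either meets a selected column or meets the support of $x$ exactly once. In both cases the row is marked. That column could still be selected, a contradiction. ∎

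**Theorem 7.2:** Let $\nu=0$.

(a) Suppose $M\ge CS\ell$. There are a random $M\times N$ matrix and a decoder with error at most $C\sigma S/M$, with probability at least $0.9$, for every fixed nonzero $S$-sparse $x$. This holds for any noise in (4) with $P(\eta_i=-1)=0$.

(b) Suppose $M\ge S\ge2$ and the noise is Gaussian. Let $A$ be any deterministic or random matrix, chosen independently of the signal and the noise. Every decoder has error at least $c\sigma S/M$, with probability at least $1/2$, on some $S$-sparse signal.

*Proof:* (a) Stack $A_0$ on a Gaussian matrix with at least $M/2$ rows. Almost surely, the first block of $y$ has the zero pattern of $A_0x$. Lemma 7.1 gives a set of at most $8S$ columns that contains the support and is independent of the second block. Pad it to at least $S$ columns if necessary, and apply Theorem 4.1 on these columns. The logarithm $\ell$ is then replaced by a constant.

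(b) Assume $\sigma>0$ and put $\rho=\sigma S/(4M)$. On the first $S$ coordinates, draw
$$x=\sqrt{1-\rho^2}\,X+\rho W,$$
where $X$ and $W$ are independent standard Gaussian vectors. Reveal $X$ to the decoder.

A row vanishing on these coordinates gives no information. For any other row, divide $y_i$ by the norm of the row's restriction. Because the noise is multiplicative, this gives exactly the channel of Lemma C.2. Hence
$$I(W;y\mid X,A)\le2M\rho/\sigma=S/2 .$$

Let $F$ be the event that $x$ lies within distance $b\rho\sqrt S$ of the line spanned by $\hat x$. Suppose $W$ is redrawn independently of the decoder's data. Projecting the line onto the first $S$ coordinates and applying Anderson's inequality bounds the probability of $F$ by
$$P(\chi^2_{S-1}\le b^2S)\le(2eb^2)^{(S-1)/2}\le e^{-4S},$$
for a small absolute $b$. By (16), the actual probability of $F$ is at most $(S/2+\log2)/(4S)<1/4$.

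Also $P(\|x\|>2\sqrt S)\le1/4$. Outside these two events, the error exceeds $b\rho/2$. Averaging over the prior gives the required signal. ∎

## VIII. Computational Complexity

Step 1) is a linear program. The proof uses only that its output has error $O(\sigma+\nu)\|x\|$ in mean square on an event of high probability. Any initializer with that property may replace it. Step 2) costs $O(MN)$ operations.

Because $u$ is $S$-sparse, testing a row in Step 4) costs $O(S)$. Only dark rows are read in full, and each stage has $O(M\tau)$ of them in expectation. For $\nu=0$, all the dark stages together therefore take
$$O\big(MS+NS\ell\log(1/\Delta)\big)$$
expected operations.

Program (7) has a standard linear programming form with $O(N)$ variables and $O(M+N)$ constraints.

## IX. Conclusion

For Gaussian matrices and Gaussian multiplicative noise, in the parameter range of Table I, the optimal error has order $\sigma\Delta$. BPDN and every other rotation-invariant method are limited to $\sigma\sqrt\Delta$. The difference comes from the dark measurements. These also allow a linear program to attain the optimal rate against adversarial gains. A designed random matrix improves the rate to $\sigma S/M$, and no nonadaptive matrix does better.

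We have not optimized constants or run experiments. Two questions remain open here. One is the optimal error for coherent matrices such as the imaging matrix of [1]. The other is whether a single deterministic matrix can attain $\sigma S/M$ for every sparse signal.

## Appendix A: Gaussian Estimates

Let $G$ be standard Gaussian in $\mathbb R^N$. Apply Jensen's inequality to the exponential of one quarter of the average of the $S$ largest $G_j^2$. This bounds the expected sum of these squares by $4S\log(\sqrt2N/S)$. Splitting a vector into its $S$ largest entries and the rest gives the second inequality below:
$$E\|G\|_*^2\le8S\ell,\qquad|\langle v,h\rangle|\le\|v\|_*\|h\|_\diamond .\tag{11}$$

**Lemma A.1:** Let $b_1,\dots,b_n$ be independent standard Gaussian vectors, with $n\ge CS\ell$. Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$. With probability at least $1-e^{-cn}$,
$$\sup_{\|h\|_\diamond\le30}\Big|\frac1n\sum_i\phi(\langle b_i,h\rangle)-E\phi(\langle b_1,h\rangle)\Big|\le0.01 .\tag{12}$$

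*Proof:* Symmetrization, the contraction principle [20] and (11) bound the expected supremum by $C\sqrt{S\ell/n}$. The supremum is a $30/\sqrt n$-Lipschitz function of the Gaussian entries. Gaussian concentration finishes the proof. ∎

Taking $\phi(t)=|t|$ and using homogeneity, the matrix $B$ with rows $b_i$ satisfies
$$\Big|\frac{\|Bh\|_1}n-\sqrt{2/\pi}\,\|h\|\Big|\le0.01\|h\|_\diamond\quad\text{for all }h .\tag{13}$$

**Lemma A.2:** Let $V$ be a fixed subspace with orthogonal projector $P_V$. Let each scalar $\omega_i$ be a function of $P_Va_i$ and the $i$th noise pair. For independent standard Gaussian rows, $Z=\sum_i\omega_ia_i$ satisfies
$$E\|Z-EZ\|_*^2\le\sum_iE\big[\omega_i^2(16S\ell+2\|P_Va_i\|^2)\big].\tag{14}$$

*Proof:* Given the $\omega_i$, the component of $Z$ in $V^\perp$ has the law of $\|\omega\|P_{V^\perp}G$. By Jensen's inequality and (11), its expected squared $*$-norm is at most $8S\ell\sum_iE\omega_i^2$.

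The centered component in $V$ is a sum of independent centered vectors. Its expected squared Euclidean norm is at most $\sum_iE\,\omega_i^2\|P_Va_i\|^2$. Combine the two bounds using $(a+b)^2\le2a^2+2b^2$. ∎

## Appendix B: Error Decay Bound

Throughout this appendix, $\|x\|=1$.

*Proof of Item 1):* Let $B$ be the first block of rows, $e$ its noise vector and $h=x_0-x$. Optimality in Step 1) and the sparsity of $x$ give
$$\frac{\|Bh\|_1}m\le\frac{2\|e\|_1}m+\frac{2\sqrt S\|h\|-\|h\|_1}{10\sqrt S}.$$
On the event (13), which has probability at least $0.99$, it follows that $\|h\|\le4\|e\|_1/m$. Moreover, $E(\|e\|_1/m)^2\le(\sigma+\nu)^2$.

Given $x_0$, the vector thresholded in Step 2) has mean $x$. Apply Lemma A.2 with $V=\operatorname{span}(x,x_0)$ and $\omega_i=(y_i-\langle a_i,x_0\rangle)/m$. With (3), this gives
$$E[\|x_1-x\|^2\mid x_0]\le C\Delta\big(\|x_0-x\|^2+\sigma^2+\nu^2\big).$$
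Take expectations on the event (13) and apply Markov's inequality. ∎

*Proof of Item 2):* Here $\nu\le\sigma\tau\le\sigma/2$ and $\tau_j\le1$. For small $\Delta$, Item 1) gives
$$|1-\beta|\le C\sigma\sqrt\Delta\le\min(\sigma,1/200).$$

Condition on the past and put $\rho=\rho_j$. Write $x=\alpha u+p$ with $p\perp u$. Then $1-\alpha=\rho^2/2$ and $\|p\|\le\rho$. With $g_i=\langle a_i,u\rangle$, the residual in Step 5) is
$$r_i=(\alpha-\beta)g_i+\langle a_i,p\rangle+(\alpha g_i+\langle a_i,p\rangle)\eta_i+\zeta_i .$$

The component of $a_i$ orthogonal to $u$ is independent of the event $i\in D$. Put $\mu=E[g_i^2\mid i\in D]\le\tau_j^2$. Then $Ev=\beta u+p+(\alpha-\beta)\mu u$, so
$$Ev-\beta x=\beta(1-\alpha)u+(1-\beta)p+(\alpha-\beta)\mu u .$$
Using $\rho\le1/100$ and $|1-\beta|\le1/200$, we get
$$\|Ev-\beta x\|\le\rho/66+|1-\beta|\tau_j^2 .$$

Now apply Lemma A.2 with $V=\operatorname{span}(u,x)$ and $\omega_i=1_{i\in D}\,r_i/(m_j\pi_j)$. On $D$ we have $|g_i|\le\tau_j$, while the other coordinate of $P_Va_i$, if present, is still standard normal. Also $m_j\pi_j\ge cM\tau$. Therefore
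$$E\|v-Ev\|_*^2\le C\frac\Delta\tau\big(\rho^2+\sigma^2\tau_j^2+\nu^2\big)\le\frac C{C_1}\rho^2+CB_j .\tag{15}$$

By (3), $\rho_{j-1}\le(4/\beta)\|v-\beta x\|_*$. Hence
$$\rho_{j-1}\le\rho/16+5|1-\beta|\tau_j^2+5\|v-Ev\|_* .$$
Square this inequality, take expectations, and use (15) together with $(1-\beta)^2\tau_j^4\le CB_j$. The coefficient of $\rho^2$ is at most $3/256+C/C_1$, which is at most $1/16$ for large $C_1$. ∎

## Appendix C: Information Bounds

We use Fano's inequality in the following form. Let $I$ be the mutual information between a parameter and the data. Suppose an event $F$ has probability at most $q$ when the parameter is redrawn independently of the data. Data processing for relative entropy gives
$$P(F)\le\frac{I+\log2}{\log(1/q)} .\tag{16}$$

**Lemma C.1:** If $S\ge3$ and $N\ge64S$, there is a set $\mathcal W$ of unit vectors orthogonal to $e_1$ with the following properties. Each has at most $(S-1)/2$ nonzero entries, their mutual distances are at least one, and $\log|\mathcal W|\ge S\ell/16$.

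*Proof:* Let $n=\lfloor(S-1)/2\rfloor\ge S/4$. Among coordinates $2,\dots,N$, form $n$ groups of size $q=\lfloor(N-1)/n\rfloor\ge N/S$. A word in $\{1,\dots,q\}^n$ specifies a unit vector with one entry $1/\sqrt n$ in each group.

A Hamming ball of radius $n/2$ contains at most $2^nq^{n/2}$ words. Greedy selection therefore gives at least $(q/4)^{n/2}$ words at mutual Hamming distance greater than $n/2$. The corresponding vectors are at distance at least one. Finally, $\log(q/4)\ge\ell/2$. ∎

**Lemma C.2:** Let $G,G'$ be independent standard normals, and let $0<\rho<1$, $\sigma\le1$ and $\sigma+\nu>0$. Put $z=\sqrt{1-\rho^2}\,G+\rho G'$. There is a law $Q_G$, depending only on $G$, such that
$$E\,\mathrm{KL}\big(N(z,\sigma^2z^2+\nu^2)\,\big\|\,Q_G\big)\le2\min\{\rho/\sigma,\ \rho^2/(\sigma\nu),\ \rho^2/\nu^2\},$$
where a fraction with zero denominator is infinite.

*Proof:* Let $Q_G$ be normal with mean $\sqrt{1-\rho^2}\,G$ and variance
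$$v(G)=\sigma^2(1-\rho^2)G^2+(1+\sigma^2)\rho^2+\nu^2 .$$
These are the conditional mean and variance of the observation given $G$. The non-logarithmic terms in the Gaussian relative entropy therefore cancel on averaging over $G'$.

Since $z$ and $G$ have the same law, the expected divergence is
$$\tfrac12E\log v(G)-\tfrac12E\log(\sigma^2G^2+\nu^2)\le\tfrac12E\log\Big(1+\frac{2\rho^2}{\sigma^2G^2+\nu^2}\Big).$$
This is at most $\rho^2/\nu^2$. For $\sigma>0$, bound the normal density by $1/\sqrt{2\pi}$ and use
$$\int_{\mathbb R}\log\frac{t^2+a^2}{t^2+b^2}\,dt=2\pi(a-b)\qquad(a\ge b\ge0).$$
The result is at most $\sqrt{\pi/2}\,\big(\sqrt{2\rho^2+\nu^2}-\nu\big)/\sigma$. The bracket is at most $\min(\sqrt2\rho,\ \rho^2/\nu)$, which gives the other two bounds. ∎

Given the parameter, the observations are independent. Comparing with the product of the laws $Q_G$ therefore bounds the total mutual information by the sum of these divergences over the rows.
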